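# Tight Treewidth Bounds for Simulating Parity Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant xor-constraints and auxiliary variables can be added to a system of parity constraints so that unit propagation deduces every literal that Gauss-Jordan elimination deduces. Laitinen, Junttila and Niemelä showed that $O(n4^k)$ added constraints suffice for $n$ variables and treewidth $k$. This paper shows that the worst case is $\Theta(n4^k/k)$ once $n$ is at least a suitable constant multiple of $k$. The lower bound allows any auxiliary variables and xor-constraints of any width, whereas $O(n2^k)$ clauses always suffice. If equivalence reasoning replaces unit propagation, then $O(n2^{4k/3})$ xor-constraints of width three suffice. The exponent $4/3$ is optimal when the added constraints have width $o(k)$.

## 1 Introduction

Parity (xor) constraints are easy for Gauss-Jordan elimination but can be hard for SAT solvers. The DPLL(XOR) framework [3] therefore couples a solver with a parity reasoning engine. Complete engines are costly, so it is attractive to keep a light engine, such as unit propagation or equivalence reasoning, and to add xor-constraints that make it complete on the instance at hand.

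Laitinen, Junttila and Niemelä [1] call such an addition for unit propagation a *GE-simulation formula*. Their Theorem 7 builds one from a tree decomposition. Each bag receives a table with an alias variable for every subset of the bag and an xor-constraint for every pair of subsets. For $n$ variables and treewidth $k$, the tables have $O(n4^k)$ constraints. Since dynamic programming over the same decomposition has only $O(2^k)$ states per bag, one might expect the base 4 to be improvable.

We show that it is not. A factor of order $k$ can be saved, and nothing more: for $k\ge15$ and $n\ge124k$, the worst-case size of a smallest GE-simulation formula is $\Theta(n4^k/k)$. The lower bound does not restrict the auxiliary variables or the width of the added constraints. It is specific to xor-constraints, because a standard clausal encoding achieves complete propagation in size $O(n2^k)$. Translations into xor-constraints can thus be almost quadratically larger than translations into clauses.

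We then turn to equivalence reasoning, where the answer is neither $4^k$ nor $2^k$. We give a translation with $O(n2^{4k/3})$ constraints of width three. We also prove that $n2^{(4/3-\varepsilon)k}$ constraints can be necessary, for every fixed $0<\varepsilon<1$, large $k$ and $n\ge2^{\varepsilon k}$, if the added constraints have width at most $\varepsilon k/4$.

The closest earlier lower bounds are of two kinds. The first kind forbids auxiliary variables. Under this restriction, simulating even equivalence reasoning by unit propagation can take exponentially many constraints [2]. In coding theory, Hollmann and Tolhuizen [8] proved that complete iterative erasure decoding of the Hamming code of codimension $m$ needs $2^{m-1}$ parity checks. The second kind applies to all CNF encodings. Gwynne and Kullmann [4] derived a superpolynomial bound from monotone circuit complexity. The underlying circuit bounds for linear-algebraic functions have since become exponential [5,6], reaching $2^{\Omega(\sqrt N)}$ for $N$ inputs [7]. No bound valid for all CNF encodings can exceed $O(n2^k)$, so our lower bounds need different arguments.

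We borrow several ideas. The spaces attached to the nodes of a tree are the state spaces of tree realizations of linear codes (see [9]). The first lower bound orients sets consistently, in the manner of a tangle [10], and uses a code with an intersection property of the kind studied in [11]. The second builds on the connection between equivalence reasoning and cycles found in [2], and ends with a variant of the familiar bound $O(E^{3/2})$ on the number of triangles in a graph with $E$ edges. All proofs are given in the appendix.

## 2 Preliminaries

*Xor-constraints.* An xor-constraint is an equation $x_1\oplus\dots\oplus x_r\equiv p$ over $\mathbb F_2$ with distinct variables. Its *width* is $r$, and it is *ternary* if $r\le3$. Literals are xor-constraints of width one. The sum $D+D'$ of two constraints is formed by adding both sides and cancelling repeated variables. For a conjunction $\phi$, we write $|\phi|$ for its number of constraints. On sets, $\oplus$ denotes symmetric difference.

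*Deduction systems.* The equivalence reasoning system Subst [1,3] derives $D+D'$ from $D$ and $D'$ whenever $D'$ has width one or two and shares a variable with $D$. The unit propagation system UP is the restriction in which $D'$ has width one.

*Simulation formulas.* Let $\phi$ be a satisfiable conjunction of xor-constraints, and let $\mathsf S$ be UP or Subst. A conjunction $\psi$ of xor-constraints is an *$\mathsf S$-simulation formula* for $\phi$ if the following hold.

1. The solutions of $\phi$ are exactly the projections of the solutions of $\phi\wedge\psi$.
2. Let $l_1,\dots,l_j,l$ be literals over the variables of $\phi$. If $\phi\wedge l_1\wedge\dots\wedge l_j$ is satisfiable and implies $l$, then $\mathsf S$ derives $l$ from $\phi\wedge\psi\wedge l_1\wedge\dots\wedge l_j$.

For UP, these are the GE-simulation formulas of [1], with the second condition read for consistent assumptions. Inconsistent assumptions then lead to a conflict, because the negation of the first offending assumption is derivable from the earlier ones. For an unsatisfiable $\phi$ it suffices to add $0\equiv1$, so we consider only satisfiable $\phi$.

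*Treewidth.* The primal graph of $\phi$ joins two variables when they occur in a common constraint. A tree decomposition is a tree whose nodes carry *bags* of variables, such that every edge of the graph lies in a bag and the bags containing any given variable form a nonempty subtree. The treewidth of $\phi$ is the least $k$ for which there is such a decomposition with bags of size at most $k+1$. Every constraint of $\phi$ has all its variables in some bag.

*Forms.* Negating variables changes only parities, so we assume that all parities in $\phi$ are 0. Let $V$ be the set of variables of $\phi$. A *dependency* is a set of variables whose xor vanishes in every solution. Equivalently, it is a sum of variable sets of constraints of $\phi$.

Let $Q$ be the quotient of $\mathbb F_2^V$ by the dependencies. Its elements, called *forms*, are the linear functions on the solution space. We write $[Y]$ for the form of $Y\subseteq V$, $[v]$ for $[\{v\}]$, and $\langle Y\rangle$ for the span of $\{[v]:v\in Y\}$.

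## 3 Simulating Gauss-Jordan Elimination with Unit Propagation

### 3.1 Smaller Propagation Tables

A *variable tree* is a rooted tree whose leaves are the variables and whose inner nodes have two children each. Let $V_t$ be the set of leaves below a node $t$, and let
$$W_t=\langle V_t\rangle\cap\langle V\setminus V_t\rangle .$$

**Lemma 1.** *If $\phi$ has treewidth at most $k$, then it has a variable tree with the following property. For every inner node $t$ with children $s,s'$, there is a set $B_t$ of at most $k+1$ variables with $W_s,W_{s'}\subseteq\langle B_t\rangle$.*

Our translations use an alias variable $a_f$ for each form $f$ that they mention. They include the *base constraints* $a_0\equiv0$ and $v\oplus a_{[v]}\equiv0$ for $v\in V$. For UP, we add at each inner node with children $s,s'$ the constraints
$$a_f\oplus a_{f'}\oplus a_{f+f'}\equiv0\qquad(f\in W_s,\ f'\in W_{s'}).\tag{1}$$
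Such a table can approach size $4^k$ only where two large subtrees meet, and there are few such nodes.

**Theorem 1.** *Every satisfiable conjunction of xor-constraints with $n$ variables and treewidth at most $k$, where $k\ge1$, has a ternary UP-simulation formula with $O(n4^k/k)$ constraints.*

### 3.2 A Matching Lower Bound

Both of our lower bounds use the following system. Let $g_1,\dots,g_N$ span $\mathbb F_2^m$, and encode $u\in\mathbb F_2^m$ by $c(u)=(u\cdot g_1,\dots,u\cdot g_N)$. There are three *legs* of variables $e^i_1,\dots,e^i_N$, for $i=1,2,3$, subject to
$$\sum_t e^1_tg_t=\sum_t e^2_tg_t=\sum_t e^3_tg_t .\tag{2}$$
The dependencies of (2), viewed as vectors, form the space
$$\mathcal C=\{(c(u_1),c(u_2),c(u_3)):u_1+u_2+u_3=0\}.$$
For $x\in\mathcal C$, we write $u_i(x)$ for the vector encoded on leg $i$. Any two of these three vectors determine $x$.

The legs interact only through the $m$ bits of their common sum, so (2) can be written with treewidth about $m$. However, $\mathcal C$ has $4^m$ elements. For suitable $g_t$, we show that a constant fraction of these elements each need an xor-constraint of their own.

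**Theorem 2.** *For all $k\ge15$ and $n\ge124k$, there is a satisfiable conjunction of xor-constraints with at most $n$ variables and treewidth at most $k$ for which every UP-simulation formula has at least $2^{-15}\,n4^k/k$ constraints.*

The instances in Theorem 2 have constraints of width up to $k+1$. Splitting them into ternary ones costs one factor of $k$ in the bound and leaves the base unchanged (Remark 1 in the appendix).

### 3.3 Comparison with Clauses

The next statement combines two known techniques, tree clustering [12] and support clauses [13]. We include it for comparison.

**Proposition 1.** *Every satisfiable conjunction of xor-constraints with $n$ variables and treewidth at most $k$ has a CNF encoding with $O(n2^k)$ literal occurrences on which unit propagation deduces all literals implied by consistent assumptions on the original variables.*

Taking $n=124k$ in Theorem 2 gives a separation.

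**Corollary 1.** *There are conjunctions of xor-constraints with $O(k)$ variables for which complete unit propagation is achieved by a CNF encoding of size $O(k2^k)$, but requires $\Omega(4^k)$ added xor-constraints.*

## 4 Simulating Gauss-Jordan Elimination with Equivalence Reasoning

Equivalence reasoning can add two forms without a constraint that mentions both. Suppose that the formula contains
$$q_2\oplus q_3\oplus a_{f_1}\equiv0,\qquad q_1\oplus q_3\oplus a_{f_2}\equiv0,\qquad q_1\oplus q_2\oplus a_{f_3}\equiv0 .\tag{3}$$
Values for two of the aliases turn their constraints into equivalences. Substituting these into the remaining constraint gives the third alias, although no $q_i$ has received a value. We can regard the constraints as edges between the $q$-variables, so that every triangle performs one addition.

To exploit this, split each set $B_t$ of Lemma 1 into three parts $B_t^1,B_t^2,B_t^3$ whose sizes differ by at most one. Introduce a variable $q_{t,i,Z}$ for each $Z\subseteq B_t\setminus B_t^i$, and replace (1) by
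$$q_{t,i,Z}\oplus q_{t,j,Z'}\oplus a_{[Z\oplus Z']}\equiv0\qquad(i<j,\ Z\subseteq B_t\setminus B_t^i,\ Z'\subseteq B_t\setminus B_t^j).\tag{4}$$

*Example 1.* Let $B_t^i=\{x_i\}$. The variables $q_{t,1,\{x_3\}}$, $q_{t,2,\{x_1\}}$ and $q_{t,3,\{x_2\}}$ span a triangle. Its three constraints contain the aliases of $x_1\oplus x_2$, $x_2\oplus x_3$ and $x_1\oplus x_3$.

**Theorem 3.** *Every satisfiable conjunction of xor-constraints with $n$ variables and treewidth at most $k$ has a ternary Subst-simulation formula with $O(n2^{4k/3})$ constraints.*

A graph needs $\Omega(2^{4k/3})$ edges to contain $4^k$ triangles, so this use of triangles cannot be improved. Subst can also use long cycles, which may be far more numerous. We show that on a suitable instance of (2) they do not lower the exponent.

**Theorem 4.** *For every $0<\varepsilon<1$, all sufficiently large $k$ and all $n\ge2^{\varepsilon k}$, there is a satisfiable conjunction of ternary xor-constraints with at most $n$ variables and treewidth at most $k$ with the following property. Every Subst-simulation formula for it whose constraints have width at most $\varepsilon k/4$ has at least $n2^{(4/3-\varepsilon)k}$ constraints.*

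The width condition includes ternary formulas, the usual normal form for equivalence reasoning [2].

## 5 Conclusions

We have determined how far the treewidth bound for GE-simulation formulas can be improved. With unit propagation, the worst case is $\Theta(n4^k/k)$ for $n\ge124k$, so the base 4 in [1] is optimal. With equivalence reasoning and added constraints of width $o(k)$, the optimal base is $2^{4/3}\approx2.52$. We leave open whether Theorem 4 holds without a bound on the width, and whether the gap in Corollary 1 can be superpolynomial.

## A Proofs

### A.1 Basic Properties of Forms

**Lemma 2.** *If $\psi$ satisfies condition 1 of a simulation formula, then its auxiliary variables can be given forms so that $\sum_{v\in D}[v]=0$ for every constraint $D$ of $\phi\wedge\psi$.*

*Proof.* The projection from the solutions of $\phi\wedge\psi$ to those of $\phi$ is an affine surjection, so it has an affine right inverse. This makes every variable an affine function on the solutions of $\phi$. Let $[v]$ be its linear part, which for $v\in V$ is the form already defined. The sum of these functions over a constraint is constant, so its linear part is zero. ∎

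*Proof of Lemma 1.* Root a tree decomposition with bags of size at most $k+1$. For each variable $v$, attach a new leaf with bag $\{v\}$ to a node containing $v$. Replace every node with more than two children by a binary tree of copies of its bag. Define $V_s$ and $W_s$ using the new leaves.

Let $s$ be a child of $t$, and let $f\in W_s$. Write $f=[I]=[I']$ with $I\subseteq V_s$ and $I'\subseteq V\setminus V_s$. Then $I\oplus I'$ is a sum of variable sets of constraints. Assign each of these constraints to a bag containing it. Let $C$ be the sum of those assigned to the subtree of $s$, and $C'$ the sum of the others.

We have $I\oplus C=I'\oplus C'$. Every variable in this set occurs in a bag inside the subtree of $s$ and in a bag outside it, so it lies in the bag $B_t$ of $t$. Hence $f=[I\oplus C]\in\langle B_t\rangle$.

Finally, delete the subtrees without new leaves and suppress the nodes with one child. This preserves the two leaf sets below each remaining inner node. ∎

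### A.2 Proofs of Theorems 1 and 3

Both translations satisfy condition 1. Given a solution of $\phi$, assign to $a_f$ the value of $f$, and to $q_{t,i,Z}$ the xor of $Z$. Condition 2 follows from the next lemma.

**Lemma 3.** *Let $\psi$ satisfy condition 1 and contain the base constraints. Suppose that, for each inner node with children $s,s'$ and all $f\in W_s$ and $f'\in W_{s'}$, the system $\mathsf S$ derives a value for any one of $a_f,a_{f'},a_{f+f'}$ from values for the other two. Then $\psi$ is an $\mathsf S$-simulation formula.*

*Proof.* Suppose that consistent assumptions imply a value for a variable $z$ that is not assumed. By linear algebra, there is a dependency $T\ni z$ whose other variables are all assumed. Put
$$f_t=[T\cap V_t]=[T\setminus V_t]\in W_t.$$
Then $f_t=f_s+f_{s'}$ at each inner node, and $f_t=0$ at the root.

The base constraints give a value to $a_{f_t}$ at the root and at every leaf other than $z$. Working upwards, $\mathsf S$ obtains a value for $a_{f_t}$ at all nodes off the path from the root to $z$. Working down this path, it obtains a value for $a_{[z]}$, and then for $z$. By soundness, this is the implied value. ∎

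*Proof of Theorem 1.* The constraints (1) satisfy the hypothesis of Lemma 3. When two of the three forms coincide, the required alias is $a_0$ or already has a value.

Put $\kappa=k+1$, so that $\dim W_s\le\min(\kappa,|V_s|)$. For an inner node $t$, let $\mu_t$ be the smaller of $|V_s|$ and $|V_{s'}|$. Its table has at most $2^\kappa2^{\min(\kappa,\mu_t)}$ constraints.

For $1\le j\le n$, the nodes with $|V_t|\ge j$ form a subtree with at most $n/j$ leaves. The nodes with $\mu_t\ge j$ are its branching nodes, so there are at most $n/j$ of them. The total number of constraints is therefore at most
$$n+1+2^\kappa\sum_{j=1}^{\kappa}2^j\,\frac nj=O(n4^k/k).\qquad∎$$

*Proof of Theorem 3.* Let $f_1,f_2\in\langle B_t\rangle$ and $f_3=f_1+f_2$. Choose $Y_1,Y_2\subseteq B_t$ with forms $f_1,f_2$, and put $Y_3=Y_1\oplus Y_2$. Define
$$Z_0=\bigcup_{i=1}^3(Y_i\cap B_t^i),\qquad Z_i=Y_i\oplus Z_0 .$$
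Then $Z_i$ avoids $B_t^i$, and $Z_i\oplus Z_j=Y_l$ whenever $\{i,j,l\}=\{1,2,3\}$. Thus (4) contains the triangle (3) with $q_i=q_{t,i,Z_i}$, and Lemma 3 applies. Each of the $n-1$ inner nodes contributes at most $3\cdot4^{\lceil2(k+1)/3\rceil}$ constraints. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *Let $\mathcal X$ be a family of nonempty dependencies of $\phi$ such that, for all $T,T'\in\mathcal X$,*

- (a) *the only dependencies contained in $T\cup T'$ are $\emptyset$, $T$, $T'$ and $T\oplus T'$;*
- (b) *$T\oplus T'\notin\mathcal X$;*
- (c) *$|T\setminus T'|\ge2$ if $T\ne T'$.*

*Then every UP-simulation formula $\psi$ for $\phi$ satisfies $|\phi|+|\psi|\ge|\mathcal X|$.*

*Proof.* Give forms to all variables by Lemma 2. Call a constraint of $\phi\wedge\psi$ *$T$-local* if the forms of all its variables lie in $\langle T\rangle$. It suffices to find, for each $T\in\mathcal X$, a constraint that is $T$-local but is not $T'$-local for any other $T'\in\mathcal X$. Fix $T$, and suppose that there is none. Below, $T'$ and $T''$ range over $\mathcal X\setminus\{T\}$.

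Fix $z_0\in T$. By (a), each $f\in\langle T\rangle$ equals $[A(f)]$ for a unique set $A(f)\subseteq T\setminus\{z_0\}$, and the map $A$ is linear. We make two observations.

First, if $f\in\langle T\rangle\cap\langle T'\rangle$, then $A(f)$ either contains $T\setminus T'$ or is disjoint from it. Indeed, write $f=[I']$ with $I'\subseteq T'$. Then $A(f)\oplus I'$ is one of the four sets in (a). Each of these contains $T\setminus T'$ or is disjoint from it, and $I'$ is disjoint from it.

Second, any two sets $T\setminus T'$ and $T\setminus T''$ intersect. Otherwise $T\subseteq T'\cup T''$, contrary to (a) and (b).

Call $f\in\langle T\rangle$ *small* if $A(f)$ is disjoint from $T\setminus T'$ for every $T'$ with $f\in\langle T'\rangle$. By the two observations, $f$ is small as soon as this disjointness holds for one such $T'$.

Now assume $z\equiv0$ for all $z\in T\setminus\{z_0\}$. These assumptions are consistent and imply $z_0\equiv0$. Let $K$ be the least set of variables that contains the assumed ones and contains every variable of a constraint whenever it contains all the others. UP derives values only for variables in $K$, so $z_0\in K$.

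We show by induction that every variable in $K$ has a small form. For an assumed variable $z$ we have $A([z])=\{z\}$, so $[z]$ is small by the first observation and (c). Suppose that $v$ enters $K$ through a constraint $D$. Then $[v]$ is the sum of the forms of the other variables of $D$, which are small. Hence $D$ is $T$-local, and by our supposition it is also $T'$-local for some $T'$. The $A$-sets of the other variables are disjoint from $T\setminus T'$. By linearity, so is $A([v])$, and therefore $[v]$ is small.

The variable $z_0$ enters $K$ through a constraint. Thus $A([z_0])=T\setminus\{z_0\}$ is disjoint from some $T\setminus T'$, which contradicts (c). ∎

**Lemma 5.** *For $m\ge14$ and $N=21m$, there are $g_1,\dots,g_N\in\mathbb F_2^m$ such that*

- (i) *$g_1,\dots,g_m$ are the unit vectors, and any $m$ consecutive vectors form a basis;*
- (ii) *for all linearly independent $u,u',u''$, some $t$ has $(u\cdot g_t,\,u'\cdot g_t,\,u''\cdot g_t)=(0,0,1)$.*

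*Proof.* For $t>m$, let $v_t$ be the nonzero vector orthogonal to $g_{t-m+1},\dots,g_{t-1}$. Choose $g_t$ uniformly subject to $v_t\cdot g_t=1$. This ensures (i). Since $v_{t'}\cdot g_t=0$ for $t<t'<t+m$, any $m$ consecutive vectors $v_t$ are linearly independent.

Fix independent $u,u',u''$. Call step $t$ *free* if $v_t$ is outside their span. Whether a step is free depends only on earlier choices, and a free step produces $(0,0,1)$ with conditional probability $1/8$. Each block of $m$ steps has at least $m-3$ free steps. The pattern is therefore missed with probability at most $(7/8)^{20(m-3)}$. For $m\ge14$ this is less than $8^{-m}$, and a union bound gives (ii). ∎

*Proof of Theorem 2.* Put $m=k-1$ and take the vectors of Lemma 5.

*The instance.* For $\tau>m$, write $g_\tau=\sum_{t=\tau-m}^{\tau-1}h_{\tau,t}\,g_t$, and set all other $h_{\tau,t}$ to zero. Introduce variables $p^i_1,\dots,p^i_N$ for each leg $i$. For $t\le m$, the variable $p^i_t=y_t$ is shared by the three legs. Let $\phi_0$ consist of the constraints
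$$e^i_t\oplus p^i_t\oplus\bigoplus_{\tau}h_{\tau,t}\,p^i_\tau\equiv0\qquad(1\le i\le3,\ 1\le t\le N).$$
On one leg, any values of the $e^i_t$ determine $p^i_N,\dots,p^i_1$ in this order, and
$$\sum_te^i_tg_t=\sum_tp^i_tg_t+\sum_{\tau>m}p^i_\tau g_\tau=(p^i_1,\dots,p^i_m).$$
Hence the projection of $\phi_0$ to the $e$-variables is (2), and the dependencies among these variables are the elements of $\mathcal C$.

For each leg, the bags $\{e^i_t\}\cup\{p^i_\tau:t\le\tau\le\min(t+m,N)\}$, for $t=1,\dots,N$, form a path. Join the first bag of each path to the bag $\{y_1,\dots,y_m\}$. This gives a tree decomposition of width at most $m+1=k$. The instance has $124m$ variables and $63m$ constraints.

*The family.* Let $\mathcal X_0$ consist of the supports of those $x\in\mathcal C$ for which $u_1(x),u_2(x),u_3(x)$ begin with the bits $10$, $01$, $11$, respectively. It has $4^{m-2}$ members and satisfies (b).

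By Lemma 5(ii), if the support of $c(v)$ lies in the union of the supports of $c(u)$ and $c(u')$, then $v\in\operatorname{span}(u,u')$. Otherwise we could extend this span to a two-dimensional space that avoids $v$ and apply (ii).

Take two members $x,x'$ of the family. Put $u_i=u_i(x)$ and $d_i=u_i+u_i(x')$. Each $d_i$ begins with $00$, and $d_1+d_2+d_3=0$. If $x\ne x'$, then at least two of the $d_i$ are nonzero. On each of these legs, the support of $x$ is not contained in that of $x'$. This proves (c).

A dependency inside the union of the two supports has the form $(c(v_1),c(v_2),c(v_3))$, with $v_i=\alpha_iu_i+\beta_id_i$ and $v_1+v_2+v_3=0$. The first two bits force $\alpha_1=\alpha_2=\alpha_3$, and so $\sum_i\beta_id_i=0$. The nonzero $d_i$, if there are any, are either two equal vectors or three distinct vectors with sum zero. In both cases their coefficients $\beta_i$ agree. The dependency therefore lies in $\operatorname{span}(x,x')$, which proves (a).

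*Copies.* Let $\phi$ consist of $\lfloor n/(124k)\rfloor\ge n/(248k)$ disjoint copies of $\phi_0$, and let $\mathcal X$ be the union of their families. Conditions (a)–(c) also hold for members of different copies. Lemma 4 gives
$$|\psi|\ge\frac{n}{248k}\,\bigl(4^{m-2}-63m\bigr)\ge\frac{n}{248k}\cdot\frac{4^k}{128}\ge2^{-15}\,\frac{n4^k}{k}.\qquad∎$$

*Remark 1.* Split the constraints of $\phi$ into ternary ones by introducing partial sums, and call the result $\phi'$. Each copy now has $O(m^2)$ variables and constraints. The treewidth grows by at most two, since each split constraint needs a path of bags holding its old bag and two consecutive partial sums. If $\psi$ is a UP-simulation formula for $\phi'$, then $\phi'\wedge\psi$ is one for $\phi$. Thus ternary instances can require $\Omega(n4^k/k^2)$ constraints, for large $k$ and $n$ at least a suitable constant multiple of $k^2$.

### A.4 Proof of Proposition 1

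Take a tree decomposition of width at most $k$ with at most $n$ bags, in which each bag has at most one variable outside any adjacent bag. Such a decomposition always exists [14]. Fix a bag $B(v)\ni v$ for each variable $v$. For each bag $B$ and assignment $\sigma$ to $B$, introduce a variable $o_{B,\sigma}$, meaning that $\sigma$ is ruled out. Use the following clauses.

1. $o_{B,\sigma}$, if $\sigma$ violates a constraint whose variables all lie in $B$.
2. $(v\ne\sigma(v))\to o_{B(v),\sigma}$.
3. $\bigl(\bigwedge_{\sigma'}o_{B',\sigma'}\bigr)\to o_{B,\sigma}$, for adjacent $B,B'$, where $\sigma'$ ranges over the at most two assignments to $B'$ compatible with $\sigma$.
4. $\bigl(\bigwedge_{\sigma:\,\sigma(v)=p}o_{B(v),\sigma}\bigr)\to(v\ne p)$, for $p\in\{0,1\}$.

These clauses have $O(n2^k)$ literal occurrences. Every solution of $\phi$ extends to a model by ruling out exactly the assignments that disagree with it.

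Consider either a model or the fixpoint of unit propagation under consistent assumptions. By the clauses of type 3, an assignment that is not ruled out extends along the tree to compatible assignments on all bags, none of them ruled out. By types 1 and 2, these form a solution of $\phi$ that agrees with all assigned original variables.

In a model, type 4 ensures that some assignment is not ruled out, so the model projects to a solution. Under propagation, if the assumptions imply $v\ne p$, then all assignments to $B(v)$ with $v=p$ must be ruled out. The clause of type 4 then yields $v\ne p$. ∎

### A.5 Proof of Theorem 4

Fix positive integers $w$ and $R$, and put
$$M=2^Rw,\qquad L=5M.$$
In this section, implicit constants may depend on $w$ and $R$. Let $b$ satisfy $2^b\ge6L$, and put $m=wb$ and $N=Lb$.

*The instance.* Let $c$ be the Reed–Solomon encoding of dimension $w$ and length $L$ over $\mathbb F_{2^b}$, with each symbol written as $b$ bits. We use only two facts: $c$ is $\mathbb F_2$-linear, and any prescribed values of any $w$ symbols are taken by exactly one $c(u)$. Let $g_1,\dots,g_N$ be the corresponding vectors.

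Express (2) with accumulator variables $s^i_{t,j}$ and the ternary constraints
$$s^i_{0,j}\equiv0,\qquad s^i_{t,j}\oplus s^i_{t-1,j}\oplus(g_t)_j\,e^i_t\equiv0\qquad(1\le t\le N,\ 1\le j\le m),$$
where $s^i_{N,j}=y_j$ is shared by the three legs.

Group the $e$-variables into blocks $e_\pi$ of $b$ bits, indexed by the *positions* $\pi\in\Pi=\{1,2,3\}\times\{1,\dots,L\}$. For every nonzero $a\in\mathbb F_2^b$, provide a variable $z_{\pi,a}$ equal to $a\cdot e_\pi$, as follows. If $a$ is a unit vector, then $z_{\pi,a}$ is an $e$-variable. Otherwise, let $a'$ be $a$ with its last 1 removed, and add the constraint $z_{\pi,a}\oplus z_{\pi,a'}\oplus z_{\pi,a+a'}\equiv0$. Call the whole conjunction $\phi_0$. It has $O(2^b)$ variables and constraints.

The treewidth of $\phi_0$ is at most $m+b$. For each leg, use a path of bags that replaces one accumulator at a time, each bag holding $m+1$ accumulators and the current block. The three paths meet in $\{y_1,\dots,y_m\}$. For each non-unit $a$, add a bag holding $e_\pi$, $z_{\pi,a}$ and $z_{\pi,a'}$. Attach it to the bag for $a'$, or to a path bag holding $e_\pi$ if $a'$ is a unit vector.

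*Notation.* Every variable is a linear function of the $e$-variables, so the forms of $\phi_0$ are the elements of
$$Q_0=(\mathbb F_2^b)^\Pi/\mathcal C.$$
Let $X$ be the set of words in $\mathcal C$ with no zero symbol. Each symbol of a random word in $\mathcal C$ is uniform, so $|X|\ge4^m(1-3L/2^b)\ge4^m/2$.

For a word $x$ and $J\subseteq\Pi$, let $x_J$ be $x$ with the symbols outside $J$ set to zero, and let $[x_J]$ be its class in $Q_0$. For $x\in X$, this class is the form of $\{z_{\pi,x_\pi}:\pi\in J\}$, and $[x_J]=[x_{\Pi\setminus J}]$.

A word in $\mathcal C$ that vanishes at $w$ positions of a leg vanishes on that leg. If it vanishes on two legs, it is zero.

**Lemma 6.** *Let $d\in\mathcal C$ and $J,S\subseteq\Pi$. Suppose that $d_J$ agrees outside $S$ with a word in $\mathcal C$, and that two legs each have at least $w$ positions outside $J\cup S$. Then $d$ vanishes on $J\setminus S$.*

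*Proof.* The word in $\mathcal C$ vanishes at $w$ positions on each of two legs, so it is zero. ∎

Call $I\subseteq\Pi$ *light* if it has fewer than $w$ positions in each of at least two legs.

Let $\Gamma$ be a simple graph on $Q_0$ with $E\ge1$ edges. The *label* of an edge is the sum of its endpoints. For $x\in X$, an *$x$-walk* is a walk $q_0,\dots,q_\ell$ in $\Gamma$ together with light sets $I_1,\dots,I_\ell$ such that $q_{j-1}+q_j=[x_{I_j}]$. Its *displacement* is $I_1\oplus\dots\oplus I_\ell$.

The next lemma says that a walk cannot move far along a leg without using an edge that nearly determines $x$ on that leg.

**Lemma 7.** *For each edge $\alpha$ and leg $i$, there is a list $\Lambda_i(\alpha)\subseteq\mathbb F_2^m$ of size at most $\lambda=O(E^{1/R})$ with the following property. For every $x\in X$, each $x$-walk whose displacement has at least $M$ positions in leg $i$ contains an edge $\alpha$ with $u_i(x)\in\Lambda_i(\alpha)$.*

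*Proof.* Let $P$ be the set of endpoints of edges, so that $|P|\le2E$. The lists have two kinds of entries.

*Entries for large steps.* Include $u_i(x)$ whenever $x\in X$ and the label of $\alpha$ is $[x_I]$ for a light set $I$ with at least $w$ positions in leg $i$. Each $I$ contributes at most one entry. Indeed, if $[x_I]=[x'_I]$, then Lemma 6 with $S=\emptyset$ shows that $x+x'$ vanishes on $I$, and hence on leg $i$. There are at most $2^{3L}$ such entries.

*Entries for small steps.* Let $H$ be a set of $w$ positions in leg $i$. For $q\in Q_0$, take the part on leg $i$ of any representative of $q$, and add the unique $c(u)$ that makes it vanish on $H$. The result $\nu_H(q)$ does not depend on the representative and is linear in $q$.

Consider an endpoint $q$ of $\alpha$ and disjoint sets $H,F,G$ of positions in leg $i$, with $|H|=|F|=w$. Put
$$P'=\{q'\in P:\nu_H(q')|_G=\nu_H(q)|_G\}.$$
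Call a string $\sigma$ *popular* if it equals $\nu_H(q')|_F$ for at least $|P'|/|P|^{1/R}$ points $q'\in P'$. For each popular $\sigma$, include the unique $u$ with
$$c(u)|_F=\sigma+\nu_H(q)|_F .$$
Over all choices of $q,H,F,G$, this gives at most $2\cdot4^L|P|^{1/R}$ entries.

Now consider an $x$-walk as in the statement. If some $I_j$ has at least $w$ positions in leg $i$, an entry of the first kind suffices. Suppose that none does. Let $K_j$ be the part of $I_1\oplus\dots\oplus I_j$ in leg $i$.

For $\rho=1,\dots,R$, let $j_\rho$ be the first index with $|K_{j_\rho}|\ge(2^\rho-1)w$. Then $j_\rho\ge1$ and $|K_{j_\rho}|<2^\rho w$. The sets $K_{j_1},\dots,K_{j_{\rho-1}}$ together have at most $(2^\rho-2)w$ positions. Hence $K_{j_\rho}$ contains a set $F_\rho$ of $w$ positions outside all of them.

The union of all the $K_{j_\rho}$ has fewer than $2M$ positions, so we can choose $H$ disjoint from it. Writing $\nu=\nu_H$, we have
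$$\nu(q_{j_\rho})=\nu(q_0)+c(u_i(x))_{K_{j_\rho}}.\tag{5}$$

For $0\le\rho\le R$, put
$$G_\rho=F_{\rho+1}\cup\dots\cup F_R,\qquad P_\rho=\{q'\in P:\nu(q')|_{G_\rho}=\nu(q_0)|_{G_\rho}\}.$$
Then $q_0\in P_0\subseteq\dots\subseteq P_R=P$. Consequently, $|P_{\rho-1}|\ge|P_\rho|/|P|^{1/R}$ for some $\rho\ge1$.

Take $q=q_{j_\rho}$, $F=F_\rho$ and $G=G_\rho$. Since $G_\rho$ is disjoint from $K_{j_\rho}$, equation (5) gives $P'=P_\rho$. The string $\sigma=\nu(q_0)|_{F_\rho}$ is therefore popular. By (5) again, its entry is $u_i(x)$. This entry belongs to the list of the $j_\rho$-th edge of the walk. ∎

Say that $\Gamma$ *catches* $x\in X$ if at least one of the following holds.

- (C1) Some edge has label $[x_J]$, where neither $J$ nor $\Pi\setminus J$ is light.
- (C2) There is a closed $x$-walk with displacement $\Pi$.

**Lemma 8.** *The graph $\Gamma$ catches $O\bigl(E^{\frac32(1+1/R)}\bigr)$ words of $X$.*

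*Proof.* In case (C1), the edge and $J$ determine $x$. To see this, suppose that $[x_J]=[x'_J]$. As $\Pi\setminus J$ is not light, Lemma 6 shows that $x+x'$ vanishes on $J$. As $J$ is not light, $x+x'$ vanishes on two legs, and so $x=x'$. This case accounts for $O(E)$ words.

For a given $x$, say that an edge $\alpha$ has *mark $i$* if $u_i(x)\in\Lambda_i(\alpha)$. Two of the vectors $u_i(x)$ determine $x$, so at most $3E\lambda^2$ words give two marks to some edge. Both counts are within the claimed bound.

Consider any remaining caught word $x$, and fix a walk as in (C2). Each edge has at most one mark. By Lemma 7, a segment of the walk without mark $i$ has displacement with fewer than $M$ positions in leg $i$. In particular, all three marks occur. Below, an edge of the walk means a particular occurrence of that edge.

*Choosing three edges.* Choose cyclically consecutive marked edges $\alpha_0,\alpha_1$ with different marks $i_0,i_1$. Start the walk at the beginning $q_0$ of $\alpha_1$, so that $\alpha_0$ is its last marked edge. The segment after $\alpha_0$ has no marks. Its displacement $S$ therefore has fewer than $M$ positions in each leg.

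For a marked edge $\beta$, let $J(\beta)$ be the displacement from $q_0$ to the beginning of $\beta$. Call $\beta$ *far* if $J(\beta)$ has at least $2M$ positions in some leg other than its mark. The edge $\alpha_1$ is not far. The edge $\alpha_0$ is far, because the total displacement is $\Pi$ and the segment from the beginning of $\alpha_0$ onwards has only the mark $i_0$.

Let $\beta$ be the first far edge, let $i$ be its mark, and put $J=J(\beta)$. Some leg $l\ne i$ has at least $2M$ positions in $J$. Let $\beta'$ be the preceding marked edge, with mark $i'$, and choose a leg $l_0\notin\{i,i'\}$. The edge $\beta'$ is not far, and the mark $l_0$ does not occur between the beginnings of $\beta'$ and $\beta$. Hence $J$ has fewer than $3M$ positions in leg $l_0$.

Let $J'$ be $J$ with leg $i$ removed. Since $L=5M$ and $M\ge w$, we obtain the following.

- Legs $i$ and $l_0$ each have at least $w$ positions outside $J'\cup S$.
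- Leg $l$ has at least $w$ positions in $J'\setminus S$.

*Counting.* There are $O(1)$ possible tuples $(S,J,i_0,i_1,i)$, so fix one. Let $\overline Q$ be the quotient of $Q_0$ by the classes of words supported on $S$. Let $\gamma(x)\in\overline Q$ be the image of $q_0$. For $\gamma\in\overline Q$, let $E_\gamma$ be the number of edges having an endpoint with image $\gamma$. Then $\sum_\gamma E_\gamma\le2E$.

We bound the number $n_\gamma$ of words with $\gamma(x)=\gamma$ in two ways.

First, the end of $\alpha_0$ differs from $q_0$ by $[x_S]$. Thus both $\alpha_0$ and $\alpha_1$ have an endpoint with image $\gamma$. These two edges and one entry from a list of each determine $u_{i_0}(x)$ and $u_{i_1}(x)$, and hence $x$. Therefore
$$n_\gamma\le(\lambda E_\gamma)^2 .$$

Second, $x$ is determined by $\gamma$, the beginning of $\beta$, and $u_i(x)$. Suppose that $x$ and $x'$ share these data, and put $d=x+x'$. The beginning of $\beta$ is $q_0+[x_J]$, so $[d_J]$ has image zero in $\overline Q$. Also, $d$ vanishes on leg $i$, so $d_J=d_{J'}$. Thus $d_{J'}$ agrees outside $S$ with a word in $\mathcal C$. By Lemma 6, $d$ vanishes on $J'\setminus S$, and hence on leg $l$. It vanishes on two legs, so $d=0$. There are at most $2E$ choices for the directed edge $\beta$ and at most $\lambda$ choices for $u_i(x)$ in its list. Therefore
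$$n_\gamma\le2E\lambda .$$

Taking the geometric mean of the two bounds and summing gives
$$\sum_\gamma n_\gamma\le\sum_\gamma\lambda E_\gamma\sqrt{2E\lambda}\le(2E\lambda)^{3/2}.\qquad∎$$

It remains to extract such graphs from a simulation formula.

**Lemma 9.** *Let $\phi$ be a disjoint union of copies of $\phi_0$. Let $\psi$ be a Subst-simulation formula for $\phi$ of width at most $r$, where $r\ge3$. Then each copy has a graph on $Q_0$ that catches every $x\in X$, and these graphs together have at most $4^r(|\phi|+|\psi|)$ edges.*

*Proof.* The space $Q$ of forms of $\phi$ is a direct sum of copies of $Q_0$. Give forms to all variables by Lemma 2. For each constraint $D$ of $\phi\wedge\psi$, let $Q_D$ be the span of the forms of its variables, and join every two distinct elements of $Q_D$. This defines a graph on $Q$ with at most $4^r(|\phi|+|\psi|)$ edges.

To obtain the graph for one copy, take the edges whose labels lie in its summand and project their endpoints to that summand. Projection preserves these labels. Labels are nonzero, so no edge is used for two copies.

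Fix a copy, a word $x\in X$ and a position $\pi_0$. Write $z_\pi=z_{\pi,x_\pi}$. The assumptions $z_\pi\equiv0$ for $\pi\ne\pi_0$ are consistent and imply $z_{\pi_0}\equiv0$, so Subst derives this literal.

Call an edge *good* if its label is $[x_I]$, in the chosen summand, for a light set $I$ with $\pi_0\notin I$. Write $q\sim q'$ if $q$ and $q'$ are connected by a possibly empty path of good edges.

By Lemma 6, every $[z_\pi]$ is nonzero, so $\{0,[z_\pi]\}$ is an edge. It is good for $\pi\ne\pi_0$. It is not good for $\pi=\pi_0$. Otherwise $x_{I\cup\{\pi_0\}}\in\mathcal C$ for some light $I$ avoiding $\pi_0$, and Lemma 6 would give $x_{\pi_0}=0$.

We claim that some edge that is not good has $\sim$-equivalent endpoints. Suppose otherwise, so that an edge is good exactly when its endpoints are equivalent. Goodness depends only on the label. For $q,q'\in Q_D$, it follows that
$$q\sim q'\iff q+q'\sim0 .$$
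Hence $\{q\in Q_D:q\sim0\}$ is a subspace, and the classes of $\sim$ within $Q_D$ are its cosets.

Define the *signature* of an xor-constraint as the set of $\sim$-classes, other than the class of 0, that contain the forms of an odd number of its variables. The assumptions have empty signatures. For a constraint $D$ of $\phi\wedge\psi$, the signature consists of distinct nonzero cosets with sum zero. Its size is therefore neither one nor two.

This last property holds for all derived constraints, by induction. A premise of width at most two has a signature of size at most two, which must then be empty. Adding this premise leaves the signature of the other premise unchanged. In particular, $z_{\pi_0}\equiv0$ has empty signature, so $[z_{\pi_0}]\sim0$. The edge $\{0,[z_{\pi_0}]\}$ is not good, which contradicts the supposition and proves the claim.

Take an edge $\{q,q'\}$ given by the claim and a path of good edges from $q$ to $q'$. The path projects to an $x$-walk. Its displacement $J$ avoids $\pi_0$, and $q+q'=[x_J]=[x_{\Pi\setminus J}]$. Since the edge is not good, $J$ is not light. If $\Pi\setminus J$ is not light either, then (C1) holds. Otherwise, the edge closes the walk with total displacement $\Pi$, and (C2) holds. ∎

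*Proof of Theorem 4.* Choose $w$ and $R$ so large that
$$\eta=\frac43\cdot\frac{R}{R+1}\cdot\frac{w}{w+1}-\frac1{w+1}>\frac43-\frac\varepsilon2 .$$
In particular, $1/(w+1)<\varepsilon/2$. Put $b=\lfloor k/(w+1)\rfloor$. For large $k$, the instance $\phi_0$ is defined, has treewidth at most $(w+1)b\le k$, and has $O(2^b)\le2^{\varepsilon k}$ variables. Let $\phi$ consist of as many disjoint copies as fit in $n$ variables. There are $\Omega(n/2^b)$ copies, and $|\phi|=O(n)$.

Let $\psi$ be a Subst-simulation formula for $\phi$ of width at most $r=\lfloor\varepsilon k/4\rfloor$. Each graph supplied by Lemma 9 catches at least $4^m/2$ words. By Lemma 8, it has $\Omega\bigl(2^{\frac43mR/(R+1)}\bigr)$ edges. Since $m=wb$, summing over the copies gives
$$4^r(|\phi|+|\psi|)=\Omega(n2^{\eta k}).$$
Finally, $4^r\le2^{\varepsilon k/2}$ and $\eta-\varepsilon/2>4/3-\varepsilon>0$. Hence $|\psi|\ge n2^{(4/3-\varepsilon)k}$ for all sufficiently large $k$. ∎
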